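# An elementary proof of the oracle inequality for hazard rate estimation under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract** Plancade (2010) proved an oracle inequality for a penalised least squares estimator of the hazard rate of a right censored lifetime. We give a short, self-contained proof under the same assumptions, for nested and non nested models and for theoretical and data-driven penalties. An induction on the sample size replaces Talagrand's inequality, and a comparison of two monotone functions replaces the analysis of random Gram matrices. The leading constant is 12 in every case.

**Keywords** Hazard rate · Right censoring · Oracle inequality · Smoothed norm

## 1 Introduction

In a survival study, a subject may be lost before the event of interest occurs. The lifetime $X_i$ is then hidden by a censoring time $C_i$, and the available data are

$$T_i=\min(X_i,C_i),\qquad \delta_i=\mathbb 1_{\{X_i\le C_i\}},\qquad i=1,\dots,n .$$

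From them one wishes to recover the hazard rate $\lambda=f_X/\bar F_X$, the ratio of the density of the lifetime to its survival function.

Several authors have treated this problem by model selection, in the sense of Birgé and Massart (1998). Reynaud-Bouret (2006) studies penalised projection estimators of an Aalen intensity. Comte et al. (2011) allow covariates. They control the noise by martingale inequalities and chaining, for nested models of dimension at most $\sqrt{n/\ln n}$. Plancade (2010) reaches dimension $n/\ln^2n$, with explicit penalties and without requiring nested models. Brunel and Comte (2021) extend the least squares method to bases with non compact support.

Our subject is Theorems 1 and 2 of Plancade (2010). Their original proof has two substantial parts. In the first, the noise is split into two empirical processes, one of which is bounded by Talagrand's inequality. In the second, the empirical norm is compared with its mean through entrywise deviation bounds on a Gram matrix, followed by spectral radius estimates.

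We keep the usual opening step of model selection and replace both parts. The noise is left in one piece, as in Comte et al. (2011). On a finite dimensional space it is a sum $W$ of independent vectors, and we bound $\mathbb E\exp\sqrt{s^2+|W|^2}$ by adding these vectors one at a time. The two norms are integrals against monotone weights, so the Glivenko–Cantelli argument compares them on all of $L^2$ at once. The same comparison controls the denominators of the data-driven penalties. No concentration theorem is quoted: every deviation bound comes from the inequality $e^u\le1+u+u^2$ for $u\le 1$.

These tools have predecessors. The variance formula (11) is the isometry for counting process martingales (Andersen et al. 1993), which we check directly. Pinelis (1994) bounds an exponential function of a norm increment by increment, and Juditsky and Nemirovski (2008) smooth the norm for a similar purpose. The function $\exp\sqrt{1+|x|^2}$ is also a familiar Lyapunov function for Markov chains. Janz (2026) obtains Bernstein inequalities for vector martingales which, like our Lemma 7.2, distinguish the total variance from the directional one. The conclusion of that lemma is of a known type, and its interest here is the brevity of its proof.

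Section 2 sets out the assumptions. Sections 3 and 4 recall the estimators and state the two theorems, which are proved in Sects. 5 and 6. Section 7 proves the two deviation inequalities that we use.

## 2 Framework, notations and assumptions

### 2.1 Framework

Let $n\ge2$. The samples $(X_i)$ and $(C_i)$ are independent of each other, and each consists of i.i.d. non negative variables. We write $\bar F(x)=P[T_1\ge x]=\bar F_X(x)\bar F_C(x)$. Estimation takes place on a compact interval $A\subset[0,\infty)$, and functions on $A$ are extended by zero.

$\mathbf A_{\rm frame}$: $\ \bar F\ge\bar F_0>0$ on $A$, and $\nu=\sup_A\lambda<\infty$.

If $\nu=0$, all the estimators below vanish almost surely and there is nothing to prove. We therefore take $\nu>0$.

### 2.2 Notations

Let $Y_n(x)=n^{-1}\sum_{i=1}^n\mathbb 1_{\{T_i\ge x\}}$. For $t\in L^2(A)$, put

$$\|t\|^2=\int_At^2,\qquad\|t\|_{\bar F}^2=\int_At^2\bar F,\qquad\|t\|_n^2=\int_At^2Y_n .$$

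Thus $\mathbb E\|t\|_n^2=\|t\|_{\bar F}^2$ and $\bar F_0\|t\|^2\le\|t\|_{\bar F}^2\le\|t\|^2$. The supremum norm on $A$ is $\|\cdot\|_\infty$. The Euclidean norm and scalar product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The letters $c$ and $C'$ stand for positive constants which do not depend on $n$ or on the model, and whose values may vary.

### 2.3 Collections of models

The models $S_m$, $m\in J_n$, are distinct linear subspaces of $L^2(A)$, of dimensions $1\le D_m\le n/\ln^2n$. Fix $K>0$ and consider the following property of a space $S$:

$$\|t\|_\infty^2\le K^2\dim(S)\,\|t\|^2\qquad\text{for all }t\in S.\tag{1}$$

By Cauchy–Schwarz, it is equivalent to the bound $\sum_k\phi_k^2\le K^2\dim(S)$ for an orthonormal basis $(\phi_k)$ of $S$. One of the following two assumptions will be made.

$\mathbf A^{(1)}_{\rm mod}$: The models are nested, and each satisfies (1).

$\mathbf A^{(2)}_{\rm mod}$: The models lie in a space $\mathbb S$ of dimension at most $n/\ln^2n$ which satisfies (1). In addition,

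$$\Sigma(c):=\sup_n\sum_{m\in J_n}e^{-c\sqrt{D_m}}<\infty\qquad\text{for all }c>0.\tag{2}$$

The first assumption implies the second, with $\mathbb S$ the largest model and $\Sigma(c)\le\sum_{d\ge1}e^{-c\sqrt d}$. As in Plancade (2010), the bounds in (2) are regarded as fixed, and we do not display the dependence of constants on them. Since $n/\ln^2n\le3n$, both assumptions give

$$\|t\|_\infty\le K\sqrt{3n}\,\|t\|\qquad\text{for all }t\in\mathbb S.\tag{3}$$

## 3 Theoretical estimators

### 3.1 Estimation on one model

The contrast is

$$\gamma_n(t)=\|t\|_n^2-\frac2n\sum_{i=1}^n\delta_it(T_i).$$

Given a threshold $\rho>0$, let $\hat\lambda_m$ be the minimiser of $\gamma_n$ on $S_m$ if

$$\|t\|_n^2\ge\rho\|t\|^2\qquad\text{for all }t\in S_m,\tag{4}$$

and let $\hat\lambda_m=0$ otherwise. Condition (4) says that the empirical Gram matrix of an orthonormal basis of $S_m$ has no eigenvalue below $\rho$.

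### 3.2 Adaptive estimators

Given a penalty, the selected estimator is $\tilde\lambda=\hat\lambda_{\hat m}$, where $\hat m$ minimises $\gamma_n(\hat\lambda_m)+\mathrm{pen}(m)$ over $J_n$. The theoretical estimators use $\rho=3\bar F_0/4$ and one of the penalties

$$\mathrm{pen}^{th}_j(m)=B\kappa_j\frac{D_m}n,\qquad\kappa_1=\frac{K^2}{\bar F_0},\qquad\kappa_2=\nu .$$

### 3.3 Result

**Theorem 1** *Let $j\in\{1,2\}$ and $B\ge3$, and assume $\mathbf A_{\rm frame}$ and $\mathbf A^{(j)}_{\rm mod}$. The estimator with threshold $3\bar F_0/4$ and penalty $\mathrm{pen}^{th}_j$ satisfies*

$$\mathbb E\|\tilde\lambda-\lambda\|_{\bar F}^2\le12\inf_{m\in J_n}\Big\{\inf_{t\in S_m}\|t-\lambda\|_{\bar F}^2+\mathrm{pen}^{th}_j(m)\Big\}+\frac{C'}n,\tag{5}$$

*with $C'=C'(K,\bar F_0,\nu)$.*

**Comments**

1. This is Theorem 1 of Plancade (2010), where $B>3$ and the leading numerical constant is unspecified. The range $B>1$ is treated in Sect. 5.5.
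2. The bound on the dimensions enters only through (3). It can therefore be relaxed from $n/\ln^2n$ to $3n$, here and in Theorem 2.

## 4 Data-driven estimators

Here $A=[0,a]$ and $\bar F_0=\bar F(a)$, as in Sect. 4 of Plancade (2010).

### 4.1 Estimators of $\bar F_0$ and $\nu$

Let $\hat F_0=\max(n^{-1/2},Y_n(a))$, and take the threshold $\rho=3\hat F_0/5$.

Fix $\gamma\in(0,1)$ once and for all, and partition $A$ into $D=\lfloor n^\gamma\rfloor$ intervals $I$ of length $a/D$. Put

$$p_I=\int_I\lambda\bar F,\qquad w_I=\int_I\bar F,\qquad\hat p_I=\frac1n\sum_{i=1}^n\delta_i\mathbb 1_{\{T_i\in I\}},\qquad\hat w_I=\int_IY_n .$$

The $\|\cdot\|_{\bar F}$-projection $\lambda_D$ of $\lambda$ on the corresponding space of histograms equals $p_I/w_I$ on $I$. When the threshold condition holds, the minimiser of $\gamma_n$ on this space equals $\hat p_I/\hat w_I$ on $I$, and we set $\hat\nu=\max_I\hat p_I/\hat w_I$. Otherwise we set $\hat\nu=0$. The data-driven penalties are

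$$\mathrm{pen}_j(m)=B\hat\kappa_j\frac{D_m}n,\qquad\hat\kappa_1=\frac{K^2}{\hat F_0},\qquad\hat\kappa_2=\hat\nu .$$

### 4.2 Result

**Theorem 2** *Let $j\in\{1,2\}$ and $B\ge15/4$, and assume $\mathbf A_{\rm frame}$ and $\mathbf A^{(j)}_{\rm mod}$. If $j=2$, assume also that*

$$\|\lambda-\lambda_D\|_\infty\le\nu/8.\tag{6}$$

*Then the estimator with threshold $3\hat F_0/5$ and penalty $\mathrm{pen}_j$ satisfies (5). The constant $C'$ depends on $(K,\bar F_0,\nu)$ and, if $j=2$, on $a$ and the fixed exponent $\gamma$.*

This contains Theorem 2 of Plancade (2010).

## 5 Proof of Theorem 1

For a bounded function $t$ on $A$, define the linear forms

$$\zeta_i(t)=\delta_it(T_i)-\int_0^{T_i}t\lambda,\qquad Z_n(t)=\frac1n\sum_{i=1}^n\zeta_i(t).$$

Expanding the square shows that

$$\gamma_n(t)=\|t-\lambda\|_n^2-\|\lambda\|_n^2-2Z_n(t).\tag{7}$$

Let

$$\chi_{m,m'}=\sup_{t\in S_m+S_{m'},\ \|t\|_{\bar F}=1}Z_n(t),\qquad\Gamma_m=\sum_{m'\in J_n}\Big(\chi_{m,m'}^2-\frac32\kappa_j\frac{D_m+D_{m'}}n\Big)_+ .$$

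Finally, set $\eta=1/24$ and

$$\Delta=\{|Y_n-\bar F|\le\eta\bar F\text{ on }A\}.$$

We need three facts, all under $\mathbf A_{\rm frame}$ and $\mathbf A^{(j)}_{\rm mod}$. Their constants depend on $(K,\bar F_0,\nu)$.

**Proposition 5.1** *For every $m\in J_n$, $\ \mathbb E\Gamma_m\le C'/n$.*

**Proposition 5.2** *For either threshold and every $m\in J_n$, $\ \|\hat\lambda_m-\lambda\|_{\bar F}^2\le C'n^2$.*

**Proposition 5.3** *We have $P[\Delta^c]\le C'e^{-cn}$.*

### 5.1 Proof of Theorem 1

Consider any outcome in $\Delta$ at which the threshold and the penalty, random or not, satisfy

$$\rho\le(1-\eta)\bar F_0,\qquad\mathrm{pen}(m')\ge3\kappa_jD_{m'}/n\quad\text{for all }m'\in J_n.\tag{8}$$

Then $Y_n\ge\rho$ on $A$, so (4) holds on every subspace of $L^2(A)$. Fix $m\in J_n$ and $t\in S_m$. By construction, $\gamma_n(\tilde\lambda)+\mathrm{pen}(\hat m)\le\gamma_n(t)+\mathrm{pen}(m)$. Hence, by (7),

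$$\tfrac{23}{24}\|\tilde\lambda-\lambda\|_{\bar F}^2\le\|\tilde\lambda-\lambda\|_n^2\le\|t-\lambda\|_n^2+2Z_n(\tilde\lambda-t)+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$

The inequalities $2xy\le2x^2+\frac12y^2$ and $(x+y)^2\le\frac43x^2+4y^2$ give

$$2Z_n(\tilde\lambda-t)\le2\chi_{m,\hat m}\|\tilde\lambda-t\|_{\bar F}\le2\chi_{m,\hat m}^2+\tfrac23\|\tilde\lambda-\lambda\|_{\bar F}^2+2\|t-\lambda\|_{\bar F}^2 .$$

By (8), $2\chi_{m,\hat m}^2\le\mathrm{pen}(m)+\mathrm{pen}(\hat m)+2\Gamma_m$. Since $\frac{23}{24}-\frac23\ge\frac14$, we obtain

$$\|\tilde\lambda-\lambda\|_{\bar F}^2\le4\|t-\lambda\|_n^2+8\|t-\lambda\|_{\bar F}^2+8\,\mathrm{pen}(m)+8\Gamma_m.\tag{9}$$

In Theorem 1, condition (8) always holds. We use (9) and Proposition 5.1 on $\Delta$, and Propositions 5.2 and 5.3 on its complement:

$$\mathbb E\|\tilde\lambda-\lambda\|_{\bar F}^2\le12\|t-\lambda\|_{\bar F}^2+8\,\mathrm{pen}^{th}_j(m)+\frac{C'}n+C'n^2e^{-cn}.$$

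Taking the infimum over $t$ and $m$ proves (5). $\square$

### 5.2 Proof of Proposition 5.1

For bounded $g$ on $A$, independence and Fubini's theorem give

$$\mathbb E[\delta_1g(T_1)]=\int_Agf_X\bar F_C=\int_Ag\lambda\bar F=\mathbb E\int_0^{T_1}g\lambda.\tag{10}$$

Thus $\mathbb E\zeta_1(g)=0$. The choice $g=\mathbb 1_A$ shows that $\int_A\lambda\bar F\le1$, and so $\int_A\lambda\le1/\bar F_0$.

Let $t\in\mathbb S$ and $H(x)=\int_0^xt\lambda$. Since $H(x)^2=2\int_0^xtH\lambda$, we have $\zeta_1(t)^2=\delta_1t(T_1)^2-2\zeta_1(tH)$. Therefore

$$\mathbb E\zeta_1(t)^2=\int_At^2\lambda\bar F.\tag{11}$$

Put $\sigma^2=\max(\nu,12K^2/\bar F_0^3)$. By (11) and (3),

$$\mathbb E\zeta_1(t)^2\le\sigma^2\|t\|_{\bar F}^2,\qquad|\zeta_1(t)|\le\frac2{\bar F_0}\|t\|_\infty\le\sigma\sqrt n\,\|t\|_{\bar F}.\tag{12}$$

Now fix $m'$, and let $\psi_1,\dots,\psi_d$ be a $\|\cdot\|_{\bar F}$-orthonormal basis of $S_m+S_{m'}$. The vectors

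$$\xi_i=\frac1{\sigma\sqrt n}\big(\zeta_i(\psi_1),\dots,\zeta_i(\psi_d)\big)$$

are i.i.d. and centred, and $\chi_{m,m'}^2=(\sigma^2/n)\,|\sum_i\xi_i|^2$. Applied to $t=\sum_ku_k\psi_k$, the bounds (12) say that $n\mathbb E\langle\xi_1,u\rangle^2\le|u|^2$ for all $u$, and that $|\xi_1|\le1$. Moreover, by (11),

$$\sigma^2n\,\mathbb E|\xi_1|^2=\int_A\sum_{k=1}^d\psi_k^2\,\lambda\bar F\le\kappa_jd .$$

For $j=2$, the last inequality follows from $\lambda\le\nu$. For $j=1$, the space $S_m+S_{m'}$ is itself a model. Taking the supremum over its elements, (1) gives $\sum_k\psi_k(x)^2=\sup_{\|t\|_{\bar F}=1}t(x)^2\le K^2d/\bar F_0$, and we use $\int_A\lambda\bar F\le1$.

As $d\le D_m+D_{m'}$, Lemma 7.2 applies with $s^2=\kappa_j(D_m+D_{m'})/\sigma^2$. Summing over $m'$ yields

$$\mathbb E\Gamma_m\le\frac{C_1\sigma^2}n\sum_{m'\in J_n}\exp\Big(-\frac{\sqrt{\kappa_jD_{m'}}}{20\sigma}\Big)\le\frac{C_1\sigma^2}n\,\Sigma\Big(\frac{\sqrt{\kappa_j}}{20\sigma}\Big).\qquad\square$$

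### 5.3 Proof of Proposition 5.2

If $\hat\lambda_m\ne0$, then (4) holds and $\gamma_n(\hat\lambda_m)\le\gamma_n(0)=0$. Hence, by (3),

$$\rho\|\hat\lambda_m\|^2\le\|\hat\lambda_m\|_n^2\le2\|\hat\lambda_m\|_\infty\le2K\sqrt{3n}\,\|\hat\lambda_m\|.$$

Both thresholds are at least $\bar F_0/(2\sqrt n)$, so $\|\hat\lambda_m\|_{\bar F}\le4\sqrt3Kn/\bar F_0$. It remains to note that $\|\lambda\|_{\bar F}^2\le\nu\int_A\lambda\bar F\le\nu$. $\square$

### 5.4 Proof of Proposition 5.3

Let $\varepsilon=\eta\bar F_0/2$. The non empty sets of the form $L=\{x\in A:k\varepsilon\le\bar F(x)<(k+1)\varepsilon\}$, with $k$ an integer, partition $A$ into at most $1+1/\varepsilon$ intervals.

The half-lines $[x,\infty)$, $x\in L$, lie between their intersection and their union. Under the law of $T_1$, these two sets have probabilities $\inf_L\bar F$ and $\sup_L\bar F$, which differ by at most $\varepsilon$. If the empirical frequency of each is within $\varepsilon$ of its probability, then $|Y_n-\bar F|\le2\varepsilon\le\eta\bar F$ on $L$. Lemma 7.1 with $w=1$ therefore gives

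$$P[\Delta^c]\le4(1+1/\varepsilon)e^{-n\varepsilon^2/4}.\qquad\square$$

### 5.5 Smaller constants in the penalty

Plancade (2010) remarks that any $B>1$ is admissible after a change of threshold. The present proof gives this with the threshold unchanged, and with both constants in (5) depending on $B$.

Choose $\theta>1$ with $\theta^4<B$, and $0<\eta\le1/24$ with $1-\eta\ge1/\theta$. By Remark 2 below, Proposition 5.1 remains true with $\theta$ in place of $3/2$ in the definition of $\Gamma_m$. In (8), replace $3$ by $\theta^4$, and in Sect. 5.1 use

$$2Z_n(\tilde\lambda-t)\le\theta^3\chi_{m,\hat m}^2+\theta^{-3}\Big(\theta\|\tilde\lambda-\lambda\|_{\bar F}^2+\frac\theta{\theta-1}\|t-\lambda\|_{\bar F}^2\Big).$$

Inequality (9) becomes

$$(\theta^{-1}-\theta^{-2})\|\tilde\lambda-\lambda\|_{\bar F}^2\le\|t-\lambda\|_n^2+\frac{\|t-\lambda\|_{\bar F}^2}{\theta^2(\theta-1)}+2\,\mathrm{pen}(m)+\theta^3\Gamma_m,$$

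and we take expectations as before.

## 6 Proof of Theorem 2

Only the estimated constants remain to be controlled.

**Proposition 6.1** *Under the assumptions of Theorem 2, let $n\ge\bar F_0^{-2}$. There is an event $\Delta'\subset\Delta$, of probability at least $1-C'/n^3$, on which*

$$\rho\le\tfrac58\bar F_0\qquad\text{and}\qquad\tfrac45\kappa_j\le\hat\kappa_j\le\tfrac32\kappa_j .$$

### 6.1 Proof of Theorem 2

If $n<\bar F_0^{-2}$, Proposition 5.2 bounds the risk by $C'\bar F_0^{-6}/n$. Otherwise, since $\frac45B\ge3$, condition (8) holds on $\Delta'$, and so does (9). On this event, $8\,\mathrm{pen}_j(m)\le12\,\mathrm{pen}^{th}_j(m)$. By Proposition 5.2, its complement contributes at most $C'/n$ to the risk. Taking expectations and using Proposition 5.1 gives (5). $\square$

### 6.2 Proof of Proposition 6.1

Since $n^{-1/2}\le\bar F_0$, we have $|\hat F_0-\bar F_0|\le\eta\bar F_0$ on $\Delta$. There, $\rho\le\frac58\bar F_0\le Y_n$ and $\frac{24}{25}\le\hat\kappa_1/\kappa_1\le\frac{24}{23}$. For $j=1$ we take $\Delta'=\Delta$.

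For $j=2$, let

$$\Delta'=\Delta\cap\{|\hat p_I-p_I|\le\eta\nu w_I\text{ for all }I\}.$$

By (10), $\hat p_I$ is the empirical frequency of an event of probability $p_I\le\nu w_I$. Also, $w_I\ge a\bar F_0n^{-\gamma}$. Lemma 7.1 with $w=\nu w_I$ gives

$$P[\Delta\setminus\Delta']\le2n\exp\big(-\eta^2\nu a\bar F_0n^{1-\gamma}/4\big).$$

With Proposition 5.3, this proves the probability bound.

By (6), $\frac78\nu\le\max_Ip_I/w_I\le\nu$. On $\Delta'$ the threshold condition holds and $|\hat w_I-w_I|\le\eta w_I$ for all $I$. Hence

$$\frac45=\frac{7/8-\eta}{1+\eta}\le\frac{\hat\nu}\nu\le\frac{1+\eta}{1-\eta}\le\frac32.\qquad\square$$

*Remark 1* With $\eta$ small enough, this argument and Sect. 5.5 extend Theorem 2 to every $B>1$ when $j=1$. When $j=2$, they extend it to $B>1/(1-\beta)$ if (6) is replaced by $\|\lambda-\lambda_D\|_\infty\le\beta\nu$ for some $\beta<1$. The constants then depend on $B$ and $\beta$.

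## 7 Appendix

Both lemmas rest on the inequality

$$e^{\min(u,1)}\le1+u+u^2,\qquad u\in\mathbb R.\tag{13}$$

It follows from Taylor's formula for $u\le0$, from the power series and $e-2<1$ for $0\le u\le1$, and from $e<3$ for $u\ge1$. The first lemma is the classical Chernoff bound.

**Lemma 7.1** *Let $\hat p$ be the frequency, in $n$ independent trials, of an event of probability $p\le w$. For $0<\varepsilon\le1$,*

$$P[|\hat p-p|>\varepsilon w]\le2e^{-n\varepsilon^2w/4}.$$

*Proof* Applying (13) to each trial gives $\mathbb E\,e^{\pm\varepsilon n(\hat p-p)/2}\le(1+\varepsilon^2p/4)^n\le e^{n\varepsilon^2w/4}$. The result follows by Markov's inequality. $\square$

**Lemma 7.2** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centred vectors in $\mathbb R^d$, and let $s>0$. Suppose that*

$$|\xi_1|\le1,\qquad n\mathbb E|\xi_1|^2\le s^2,\qquad n\mathbb E\langle\xi_1,u\rangle^2\le|u|^2\quad\text{for all }u\in\mathbb R^d .$$

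*Then, for a numerical constant $C_1$,*

$$\mathbb E\Big(\Big|\sum_{i=1}^n\xi_i\Big|^2-\frac32s^2\Big)_+\le C_1e^{-s/20}.$$

*Proof* Put $W_k=\xi_1+\dots+\xi_k$ and $R_k=\sqrt{s^2+|W_k|^2}$, so that $R_0=s$. By concavity of the square root,

$$R_k-R_{k-1}\le\frac{R_k^2-R_{k-1}^2}{2R_{k-1}}\le\frac{\langle W_{k-1},\xi_k\rangle}{R_{k-1}}+\frac{|\xi_k|^2}{2s}=:U_k .$$

The triangle inequality in $\mathbb R^{d+1}$ also gives $R_k-R_{k-1}\le|\xi_k|\le1$. Hence $e^{R_k-R_{k-1}}\le1+U_k+U_k^2$ by (13).

Let $\mathbb E_{k-1}$ denote expectation given $\xi_1,\dots,\xi_{k-1}$. Since $\xi_k$ is centred, $|W_{k-1}|\le R_{k-1}$ and $|\xi_k|^4\le|\xi_k|^2$, we have

$$\mathbb E_{k-1}U_k\le\frac s{2n},\qquad\mathbb E_{k-1}U_k^2\le\frac2n+\frac{2\,\mathbb E|\xi_k|^4}{4s^2}\le\frac5{2n}.$$

Each step thus multiplies $\mathbb Ee^{R_k}$ by at most $1+(s+5)/(2n)$, and

$$\mathbb Ee^{R_n}\le e^{(3s+5)/2}.\tag{14}$$

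Let $r=s\sqrt{5/2}$. For $y\ge0$ we have $2ry+y^2\le2(1+r)e^y$. Consequently,

$$\big(|W_n|^2-\tfrac32s^2\big)_+=(R_n^2-r^2)_+\le2(1+r)e^{R_n-r}.$$

By (14) and $\sqrt{5/2}>1.58$, the expectation of the right side is at most $2e^{5/2}(1+2s)e^{-0.08s}\le C_1e^{-s/20}$. $\square$

*Remark 2* The factor $3/2$ can be replaced by any $\theta>1$. Take $R_k=\sqrt{q^2s^2+|W_k|^2}$, where $q\ge1$ satisfies $1+1/(4q^2)<\theta$. The last term of $U_k$ becomes $|\xi_k|^2/(2qs)$, and (14) becomes

$$\mathbb Ee^{R_n}\le\exp\Big(\Big(q+\frac1{2q}\Big)s+\frac52\Big).$$

Now take $r=s\sqrt{q^2+\theta}$. Since $\sqrt{q^2+\theta}>q+1/(2q)$, the last step gives $\mathbb E(|W_n|^2-\theta s^2)_+\le C_\theta e^{-c_\theta s}$ with $c_\theta>0$.
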